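\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{On the Worst-Case Singularity Degree of Shor and Lasserre Relaxations for $0$--$1$ Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singularity degree of a semidefinite system is the length of its shortest facial-reduction sequence. Hu proved that, for the Shor relaxation of a binary set in $n$ variables, it is at most one under linear constraints and can equal $n$ under $n$ quadratic equations. We find the exact worst case between these extremes. With any number of linear equations and at most $m\geq1$ quadratic equations, the largest singularity degree is $\min\{n,\lfloor(2n+4m+1)/3\rfloor\}$. One quadratic equation therefore gives about $2n/3$ steps, and $\lceil(n-1)/4\rceil$ are necessary and sufficient for $n$ steps. We then turn to the Lasserre hierarchy, whose first level is the Shor relaxation. At every level $2\leq r\leq n$, the worst case under linear equations alone lies between $(c_0n/r)^r$ and $(en/r)^r$, where $c_0>0$ is an absolute constant. It is thus $\Theta(n^r)$ at each fixed level $r\geq2$, and $2^{\Theta(n)}$ at the worst level.
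\end{abstract}

\section{Introduction}

Semidefinite relaxations of a binary program replace products of variables by the entries of a positive semidefinite (PSD) matrix. The Shor relaxation \cite{shor} uses a matrix of order $n+1$. Level $r$ of the Lasserre hierarchy \cite{lasserre} uses a matrix indexed by the squarefree monomials of degree at most $r$.

These relaxations often have no positive definite feasible point. Facial reduction \cite{bw} then passes through a decreasing sequence of faces of the PSD cone until strict feasibility is recovered. The least possible number $d$ of steps is the singularity degree, and it yields a H\"older error bound with exponent $2^{-d}$ \cite{sturm}. Hu \cite{hu} established a dichotomy for the Shor relaxation: linear constraints give $d\leq1$, whereas a suitable system of $n$ quadratic equations gives $d=n$. We ask how quickly the first behavior turns into the second, as quadratic equations are added or as the level is raised.

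Our first result, Theorem~\ref{thm:shor}, answers the question exactly at the first level. For nonempty binary sets defined by linear equations and at most $m\geq1$ quadratic equations, the largest singularity degree is
\[
\min\Bigl\{n,\ \Bigl\lfloor\frac{2n+4m+1}{3}\Bigr\rfloor\Bigr\}.
\]
The upper bound comes from a potential on subspaces whose initial value is at most $n$. All but $m$ steps lower it, and no two consecutive steps of that kind lower it by only one each. An explicit system attains the resulting count.

Our second result, Theorem~\ref{thm:lasserre}, shows that the dichotomy disappears above the first level. For each fixed $r\geq2$, linear equations with at most four variables and coefficients $\pm1$ can force $\Theta(n^r)$ steps. This is a constant fraction of the matrix order, so no system of quadratic equations is worse by more than a constant factor. The estimate is uniform in $r$. The proof builds a counter with $r$ digits through which facial reduction must run, and then encodes it by linear equations without any loss in the level.

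\paragraph{Relation to previous work.}
The closest results are those of \cite{hu} and its sequel \cite{hurlt}. The sequel shows that the worst case is $\lfloor n/2\rfloor$, for $n\geq2$, when the Shor relaxation of $Ax=b$ is strengthened by the products of these equations with the variables. Tanigawa \cite{tanigawa} obtained linear growth for PSD matrix completion. All these bounds are at most linear in the number of variables.

Chains of squarings also underlie the bit-complexity lower bounds for sum-of-squares proofs in \cite{odonnell,rw,hakoniemi}. From Raghavendra and Weitz \cite{rw}, who build on Grigoriev's knapsack bound \cite{grigoriev}, we take the idea of replacing a real variable by a sum of binary ones. Their chain uses new variables for each squaring, whereas ours reuses them. Counters serve a similar purpose in Berkholz's work on the depth of local consistency propagation \cite{berkholz}. We also use a form of Blekherman's decomposition of symmetrized squares; see \cite{lpwy}. Our potential is a Dilworth truncation, of the kind familiar from rigidity theory \cite{ly}.

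\paragraph{Organization.}
Section~\ref{sec:prel} defines the relaxations and records an error estimate. Section~\ref{sec:shor} proves the formula for the Shor relaxation. Section~\ref{sec:lasserre}, which can be read independently of Section~\ref{sec:shor}, treats the higher levels. Two averaging identities are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $x_I=\prod_{i\in I}x_i$, and $(a)_j=a(a-1)\cdots(a-j+1)$. The cone of PSD matrices of order $N$ is $\mathbb S^N_+$. For vectors $u,v$, the entrywise product is $u\circ v$, and $u\odot v:=\frac12(uv^T+vu^T)$, so that $\diag(u\odot v)=u\circ v$. For subspaces, $U\odot V$ is the span of the corresponding products. The Euclidean norm of the coefficient vector of a polynomial $p$ is $\|p\|$.

\subsection{Shor and Lasserre relaxations for binary programs}

Let $q_1,q_2,\dots$ be finitely many polynomials of degree at most two, and suppose that
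\[
\mathcal X=\{x\in\{0,1\}^n\mid q_j(x)=0\text{ for all }j\}
\]
is nonempty. Fix a level $r$, and let $L$ be a linear functional on the polynomials of degree at most $2r$. We say that $L$ \emph{annihilates} a polynomial $q$ of degree at most two if $L(qf)=0$ whenever $\deg f\leq2r-2$. The moment matrix $M(L)=(L(x_Ix_J))_{|I|,|J|\leq r}$ has order $N=\sum_{i\leq r}\binom ni$. The level-$r$ relaxation is $\mathcal S_r:=\mathcal L_r\cap\mathbb S^N_+$, where
\[
\mathcal L_r:=\{M(L)\mid L(1)=1,\ L\text{ annihilates all }x_i^2-x_i\text{ and all }q_j\}.
\]
In particular, $\mathcal S_1$ is the Shor relaxation as defined in \cite{hu}. Its matrices are $\left(\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right)$, subject to the arrow constraints $\diag X=x$ and the linearized equations.

If $M(L)\in\mathcal S_r$, then $L(p^2)\geq0$ for $\deg p\leq r$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
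L(p^2)=0\quad\Longrightarrow\quad L(pf)=0\qquad(\deg p,\ \deg f\leq r).
\end{equation}

\subsection{Facial reduction and singularity degree}

Let $\mathcal L$ be an affine space such that $\mathcal S=\mathcal L\cap\mathbb S^N_+$ is nonempty. A face of $\mathbb S^N_+$ consists of the PSD matrices with range in a given subspace. A facial-reduction sequence is a chain $\R^N=F_0\supsetneq\dots\supsetneq F_d$ of such subspaces, together with matrices $W_i$ orthogonal to every element of $\mathcal L$. The quadratic form $W_i$ must be PSD on $F_{i-1}$, with zero set $F_i$ there, and $F_d$ must be the sum of the ranges of the feasible matrices. The \emph{singularity degree} $\sd(\mathcal S)$ is the least such $d$. Since moment matrices are nonzero,
\begin{equation}\label{eq:trivial}
\sd(\mathcal S_r)\leq N-1.
\end{equation}
We use the following form of Sturm's estimate \cite{sturm}.

\begin{lem}\label{lem:sturm}
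Let $d=\sd(\mathcal S)$, and let $u$ lie in the kernel of every matrix of $\mathcal S$. If $Y$ ranges over a bounded subset of $\mathcal L$ and $Y\succeq-\eta I$ with $0<\eta\leq1$, then $u^TYu=O(\eta^{2^{1-d}})$.
\end{lem}

\begin{proof}
We may assume $u\neq0$, so $d\geq1$. Put $Z=Y+\eta I$, let $P_i$ be the orthogonal projector onto $F_i^\perp$, and set $t_i=\tr(P_iZ)$. The compression of $W_i$ to $F_{i-1}$ dominates a positive multiple of $P_i-P_{i-1}$. The other blocks of $W_i$ contribute $O(\sqrt{t_{i-1}})$ to $\tr(W_iZ)$, because $Z$ is bounded and PSD. As $\tr(W_iZ)=\eta\tr W_i$, we obtain $t_i-t_{i-1}=O(\eta+\sqrt{t_{i-1}})$. Starting from $t_0=0$, this gives $t_i=O(\eta^{2^{1-i}})$. Finally, $u\in F_d^\perp$.
\end{proof}

\section{The Shor relaxation of a binary set with $m$ quadratic equations}\label{sec:shor}

In this section $r=1$, and at most $m$ of the defining equations are nonlinear. Complementing variables acts by an invertible congruence, so we may assume $0\in\mathcal X$. Let $\mathcal D$ be the span of the polynomials $x_i^2-x_i$ and the linear defining polynomials. Let $\mathcal Q$ be the span of $\mathcal D$ and the quadratic defining polynomials.

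The matrices orthogonal to $\mathcal L_1$ are the coefficient matrices of the elements of $\mathcal Q$, all of which vanish at $0$. Since the lift of $0$ is feasible, each $F_i$ has the form $\R\oplus U_i$ with $U_i\subseteq\R^n$. A step from $U$ to $U'$ is thus given by some $q\in\mathcal Q$ whose restriction to $U$ is a nonzero homogeneous PSD quadratic form with kernel $U'$. We call the step \emph{diagonal} if $q$ can be chosen in $\mathcal D$. In that case the quadratic part of $q$ is a diagonal form.

\subsection{A potential for facial reduction}

For $S\subseteq[n]$, let $U|_S$ be the projection of $U$ onto the coordinates in $S$, and put $\rho_U(S)=\dim U|_S$. Define
\[
\Psi(U):=\min_{\mathcal P}\ \sum_{S\in\mathcal P}\max\{2\rho_U(S)-1,\,0\},
\]
where $\mathcal P$ ranges over the partitions of $[n]$. Then $0\leq\Psi(U')\leq\Psi(U)\leq n$ for $U'\subseteq U$.

\begin{lem}[Merging blocks]\label{lem:merge}
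Let $U'\subseteq U$, and let $S$ be the disjoint union of $S_1,\dots,S_t$, where $t\geq1$. For each $i$, let $D_i$ be a diagonal form in the coordinates of $S_i$ that is not identically zero on $U$. If $U$ and $U'$ are orthogonal with respect to $D=\sum_iD_i$, then
\[
\rho_U(S)+\rho_{U'}(S)\leq\sum_{i=1}^t\bigl(2\rho_U(S_i)-1\bigr).
\]
\end{lem}

\begin{proof}
The form $D$ has rank at least $t$ on $E=\bigoplus_iU|_{S_i}$. The subspaces $U|_S$ and $U'|_S$ of $E$ are $D$-orthogonal, so their dimensions sum to at most $2\dim E-t$.
\end{proof}

Call a diagonal step \emph{cheap} if it lowers $\Psi$ by exactly one.

\begin{lem}\label{lem:cheap}
Every diagonal step lowers $\Psi$. Two consecutive cheap steps can be replaced by a single step.
\end{lem}

\begin{proof}
Let $q\in\mathcal D$ give a step from $U$ to $U'$, and fix an optimal partition $\mathcal P$ for $U$. Split the quadratic part of $q$ along $\mathcal P$. Let $S_1,\dots,S_t$ be the blocks whose pieces do not vanish on $U$, let $S$ be their union, and let $B=\sum_i(2\rho_U(S_i)-1)$. On $U$, the polynomial $q$ depends only on the coordinates in $S$, so $\rho_{U'}(S)<\rho_U(S)$.

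If $\rho_{U'}(S)\geq1$, Lemma~\ref{lem:merge} gives $2\rho_{U'}(S)-1\leq B-2$. Merging the blocks then shows that $\Psi$ drops by at least two. If $\rho_{U'}(S)=0$, it drops by at least $B\geq1$. This proves the first assertion.

If the step is cheap, then $\rho_{U'}(S)=0$ and $B=1$, so $S$ is a single block with $\rho_U(S)=1$. Hence, for some $k\in S$ and $c>0$,
\[
q|_U=cx_k^2,\qquad U'=\{x\in U\mid x_k=0\}.
\]
The block $S$ accounts for the entire drop. Therefore $\mathcal P$ is also optimal for $U'$, and $U|_T=U'|_T$ for every other block $T$.

Suppose that the next step, given by $q'\in\mathcal D$, is cheap as well. Then $q'|_{U'}=c'x_l^2$ for some $l$ and $c'>0$. The linear part of $q'$ vanishes on $U'$, so it equals $\lambda x_k$ on $U$ for some $\lambda$. On $U$ we therefore have
\[
q'':=q'+\lambda(x_k^2-x_k)=c'x_l^2+D,
\]
where $D$ is a diagonal form vanishing on $U'$. Split $D$ along $\mathcal P$. If some pieces did not vanish on $U'$, Lemma~\ref{lem:merge} for the pair $(U',U')$ would show that merging their blocks gives a strictly better partition for $U'$. So every piece vanishes on $U'$, and the pieces on the blocks $T\neq S$ vanish on $U$ too. Thus $D|_U$ is a multiple of $x_k^2$. For large $M$, the restriction of $q''+Mq$ to $U$ is PSD with kernel $\{x\in U\mid x_k=x_l=0\}$. This polynomial performs both steps at once.
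\end{proof}

\subsection{A construction attaining the bound}

Fix integers $1\leq f\leq g$ and $0\leq t\leq2f$. Take binary variables
\[
a,\qquad y_j,z_j,w_j\quad(j\in[g]),\qquad p_j\quad(j\in[f]),
\]
and omit any $t$ of the variables $p_j,w_j$ with $j\leq f$. An omitted $w_j$ is read as zero in the next display. Define linear forms $\ell_j,\varphi_j$ by
\[
\begin{aligned}
y_j&=a-\ell_j,& z_j&=a+\ell_j+w_j+\varphi_j\qquad(j<g),\\
y_g&=-a+\ell_g,\qquad& z_g&=2a+\ell_g+w_g+\varphi_g.
\end{aligned}
\]
List the forms
\[
(p_1,\varphi_1,w_1,\ell_1),\dots,(p_f,\varphi_f,w_f,\ell_f),\ (w_{f+1},\ell_{f+1}),\dots,(w_g,\ell_g),\ a
\]
in this order as $\xi_1,\dots,\xi_d$, skipping the omitted variables. The number of variables and the length of the list are
\begin{equation}\label{eq:count}
n=f+3g+1-t,\qquad d=2f+2g+1-t.
\end{equation}
Write $\xi^-$ for the predecessor of $\xi$ in the list, with $\xi_1^-=0$. Impose the equations
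\begin{align}
&\xi=\xi^-\qquad\text{for each listed }\xi\text{ of the form }p_j\text{ or }w_j,\label{eq:e1}\\
&\varphi_1^2+\sum_{j>f}\varphi_j^2=a\varphi_1^-,\qquad\varphi_j^2=a\varphi_j^-\quad(2\leq j\leq f),\label{eq:e2}\\
&z_g+2y_g=6a.\label{eq:e3}
\end{align}
They hold at the origin, and exactly $f$ of them are quadratic.

\begin{lem}\label{lem:construction}
The Shor relaxation of \eqref{eq:e1}--\eqref{eq:e3} has singularity degree at least $d$.
\end{lem}

\begin{proof}
We first identify the minimal face. Let $L$ be feasible. We show that $L(\xi^2)=0$ by induction along the list, using \eqref{eq:cs} for the earlier forms. For $\xi=p_j$ or $w_j$, we have $L(\xi^2)=L(\xi)=L(\xi^-)=0$. For $\xi=\varphi_j$, use \eqref{eq:e2}, whose first equation also covers all $\varphi_j$ with $j>f$. The remaining cases are
\begin{align*}
2L(\ell_j^2)&=L(y_j^2+z_j^2-2a^2)=L(w_j+\varphi_j)=0\qquad(j<g),\\
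3L(\ell_g^2)&=L(z_g^2+2y_g^2-6a^2)=L(z_g+2y_g-6a)=0,\\
2L(a^2)&=L(a^2+y_g^2)=L(\ell_g)=0.
\end{align*}
The listed forms and the $\varphi_j$ with $j>f$ are a basis of the linear forms on $\R^n$. Every facial-reduction sequence therefore ends at $U=\{0\}$.

Let $\hat\xi\in\R^n$ be the vector dual to $\xi$ in this basis. In terms of unit vectors,
\begin{gather*}
\hat p_j=e_{p_j},\quad\hat\varphi_j=e_{z_j},\quad\hat w_j=e_{w_j}+e_{z_j},\quad
\hat\ell_j=e_{z_j}-e_{y_j}\ (j<g),\quad\hat\ell_g=e_{z_g}+e_{y_g},\\
\hat a=e_a+\sum_{j<g}(e_{y_j}+e_{z_j})-e_{y_g}+2e_{z_g}.
\end{gather*}
Put $V_i=\spn\{\hat\xi_l\mid l>i\}$. We claim that for each $i=2,\dots,d$ there is a pair $(x,X)$, not required to be PSD, that satisfies the arrow constraints, the linearized equations, and
\begin{equation}\label{eq:pair}
x\in V_{i-2},\qquad X-\hat\xi_i\odot\hat\xi_i\in V_i\odot V_{i-2}.
\end{equation}

Assign the equations \eqref{eq:e1} to their forms $\xi$, the equations \eqref{eq:e2} to $\varphi_1,\dots,\varphi_f$, and \eqref{eq:e3} to $\ell_g$. If a form $\xi$ has an equation, then $\hat\xi$ is a $0$--$1$ vector. The pair $(\hat\xi,\hat\xi\odot\hat\xi)$ then satisfies the arrow constraints and the equations of all earlier forms, and it violates the equation of $\xi$. By adding multiples of these pairs in order, we can repair the equations of all forms after $\xi_i$ without affecting \eqref{eq:pair}. It thus suffices to satisfy the arrow constraints and the equations of $\xi_1,\dots,\xi_i$. With $v=\hat\xi_i$ and $u=\hat\xi_{i-1}$, the following pairs do so:
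\[
\begin{array}{c|c|c|l}
\xi_i&x&X-v\odot v&\text{identity used}\\ \hline
p_j,\ w_j&v+u&\beta^{-1}\,\hat a\odot u&\hat a\circ u=\beta u,\ \beta\in\{1,2\}\\
\varphi_j&v+2\,\hat a\circ u&2\,\hat a\odot u&\hat a\circ\hat p_j=0,\ \ \hat a\circ\hat\ell_{j-1}=\hat\ell_{j-1}\\
\ell_j\ (j<g)&0&\hat a\odot(v-2u)&\hat a\circ u=e_{z_j}\\
\ell_g&0&\hat a\odot(v-\tfrac32u)&\hat a\circ u=2e_{z_g}\\
a&v+2u&0&\hat a\circ\hat a=\hat a+2\hat\ell_g
\end{array}
\]
Indeed, the last column gives $\diag X=x$. In the first two rows, both sides of the equation of $\xi_i$ equal one. In the last row, \eqref{eq:e3} reads $4+2=6$. Every other required equation reads $0=0$ by duality of the bases. This proves the claim.

Now take any facial-reduction sequence. We show that $V_h\subseteq U_h$ by induction on $h$, the case $h=0$ being clear. Let $q$ give step $h$, and suppose that $V_{h-1}\subseteq U_{h-1}$. For $i=d,d-1,\dots,h+1$ in turn, assume that $V_i\subseteq U_h$, which is true for $i=d$. The linearization of $q$ vanishes at the pair \eqref{eq:pair}. Since $V_{i-2}\subseteq U_{h-1}$, the linear part of $q$ vanishes at $x$, and its quadratic part vanishes on $V_i\odot V_{i-2}$. Hence $q(\hat\xi_i)=0$, so $V_{i-1}\subseteq U_h$. This completes the induction. As $V_{d-1}\neq\{0\}$, the sequence has at least $d$ steps.
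\end{proof}

\begin{thm}\label{thm:shor}
Let $n,m\geq1$. Among nonempty subsets of $\{0,1\}^n$ defined by any number of linear equations and at most $m$ quadratic equations, the largest singularity degree of the Shor relaxation is
\[
\min\Bigl\{n,\ \Bigl\lfloor\frac{2n+4m+1}{3}\Bigr\rfloor\Bigr\}.
\]
\end{thm}

\begin{proof}
Let $q_1,\dots,q_d\in\mathcal Q$ give a shortest sequence. The polynomials $q_1,\dots,q_{i-1}$ vanish on $U_{i-1}$, so step $i$ is diagonal whenever $q_i\in\mathcal D+\spn\{q_1,\dots,q_{i-1}\}$. Since $\dim(\mathcal Q/\mathcal D)\leq m$, the number $f$ of nondiagonal steps is at most $m$. Let there be $u$ cheap steps and $g$ other diagonal steps. Lemma~\ref{lem:cheap} gives $u+2g\leq n$ and $u\leq f+g+1$. Consequently,
\[
3d=2(u+2g)+(u-g)+3f\leq2n+4m+1.
\]
Also $d\leq n$ by \eqref{eq:trivial}.

For the lower bound we apply Lemma~\ref{lem:construction}, with $t$ determined by \eqref{eq:count}. If $n\geq4m+1$, take $f=m$ and $g=\lceil(n-m-1)/3\rceil$. Then $t\in\{0,1,2\}$ and $3d=2n+4m+1-t$, as required. If $3\leq n\leq4m+1$, take $f=g=\lceil(n-1)/4\rceil\leq m$. Then $0\leq t\leq2f$ and $d=n$.

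For $n=1$, use $x_1=0$. For $n=2$, use $(x_1+x_2)^2=0$. Here \eqref{eq:cs} gives $L(x_1^2+x_2^2)=L(x_1+x_2)=0$, so the final subspace is $\{0\}$. The only elements of $\mathcal Q$ without a linear part are the multiples of $(x_1+x_2)^2$, so two steps are needed.
\end{proof}

\section{High singularity degree in Lasserre relaxations of linearly constrained binary sets}\label{sec:lasserre}

Fix $r\geq2$ and $k\geq4$. Constants denoted by $C$ may change from line to line and may depend on $r$ and $k$. They never depend on the parameter $\varepsilon$ or the polynomial $p$ below.

\subsection{From a chain to a counter}

Sturm's example \cite{sturm} spends one variable on each step. To spend one monomial of degree $r$ instead, take real variables $y_{j,a}$ and $v_{j,a}$, with \emph{digit} $j\in[r]$ and \emph{position} $a\in\mathbb Z_{2k}$. Put $\gamma(a)=0$ for even $a$ and $\gamma(a)=k$ for odd $a$. Define the \emph{gates}
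\[
g_{1,a}:=y_{1,a},\qquad g_{j,a}:=y_{j-1,\gamma(a)}\quad(j\geq2),
\]
and consider the system
\begin{equation}\label{eq:counter}
g_{j,a}y_{j,a}-y_{j,a+1}v_{j,a}=0\quad(j\in[r],\ a\in\mathbb Z_{2k}),\qquad y_{r,0}^2=0.
\end{equation}
Give $y_{j,a}$ the \emph{color} $j$, and give $v_{j,a}$ the color of $g_{j,a}$. The multidegree of a monomial counts its factors of each color. The system is homogeneous in every color.

A \emph{state} is a vector $s\in\mathbb Z_{2k}^r$, and its \emph{state monomial} is $y_s:=\prod_jy_{j,s_j}$. It is \emph{terminal} if $s_r\in\{-3,-2,-1,0\}$. Write $s\to s'$ if $s'_j\in\{s_j,s_j+1\}$ for all $j$, and
\[
\gamma(s_j)\in\{s_{j-1},s_{j-1}+1\}\qquad\text{whenever }j\geq2\text{ and }s_j'\neq s_j.
\]
Let $h(s)\in\mathbb N\cup\{\infty\}$ be the distance from $s^0=(1,\dots,1)$ to $s$ in this digraph. Let $D$ be the least value of $h$ on terminal states.

\begin{lem}\label{lem:counter}
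We have $(k-2)^r<D<\infty$. If $L$ annihilates the polynomials in \eqref{eq:counter} and $L(p^2)\geq0$ for $\deg p\leq r$, then $L(y_s^2)=0$ for every state $s$.
\end{lem}

\begin{proof}
Call digit $j$ enabled at $s$ if $g_{j,s_j}$ divides $y_s$. Let $s'$ be obtained by increasing an enabled digit $j$ by one. Then $s\to s'$ and, with $a=s_j$,
\[
y_s^2-y_{s'}\cdot\frac{y_sv_{j,a}}{g_{j,a}}
=\frac{y_s}{y_{j,a}}\cdot\frac{y_s}{g_{j,a}}\cdot(g_{j,a}y_{j,a}-y_{j,a+1}v_{j,a}).
\]
By \eqref{eq:cs}, $L(y_{s'}^2)=0$ implies $L(y_s^2)=0$. Digit $1$ is always enabled, and by induction any digit can be enabled through such moves of the lower digits. Thus every state leads to one with $s_r=0$, where $L(y_s^2)=0$. This proves the second assertion and $D<\infty$.

On a path from $s^0$ to a terminal state, let digit $j$ move $M_j$ times. Then $M_r\geq2k-4$. Between two consecutive moves of digit $j\geq2$, the value $\gamma(s_j)$ changes by $k$, so digit $j-1$ must advance by at least $k-1$. Hence $M_{j-1}\geq(k-1)(M_j-1)$. Downward induction gives $M_j-1\geq(k-2)^{r-j+1}$, and the path has length at least $M_1$.
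\end{proof}

Let $\pi$ be the homomorphism to Laurent polynomials in $y$ that fixes $y$ and sends $v_{j,a}$ to $g_{j,a}y_{j,a}/y_{j,a+1}$. It preserves multidegrees and sends the binomials in \eqref{eq:counter} to zero.

\begin{lem}\label{lem:fiber}
Let $\nu$ be a monomial with $\pi(\nu)=y_s^2$.
\begin{enumerate}
\item[(a)] If $y_{j,a}$ divides $\nu$, then $a\in\{s_j,s_j+1,s_j+2\}$.
\item[(b)] If a state monomial $y_{s'}$ divides $\nu$, then $s\to s'$.
\end{enumerate}
\end{lem}

\begin{proof}
The monomial $\nu$ has exactly two factors of each color. For $a\neq s_j$, a positive power of $y_{j,a}$ can be cancelled under $\pi$ only by $v_{j,a-1}$, which in turn contributes a positive power of $y_{j,a-1}$. If (a) failed, $\nu$ would thus contain $v_{j,a-1},v_{j,a-2},v_{j,a-3}$, three factors of one color.

For (b), write $\nu=y_{s'}\nu'$. The unique factor of $\nu'$ of color $j$ is either a variable $y_{j,b_j}$ or a $v$-variable with gate $y_{j,b_j}$. This defines a state $b$ with
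\[
y_s^2=y_{s'}\,y_b\prod_{v_{j,a}\mid\nu'}\frac{y_{j,a}}{y_{j,a+1}}.
\]
The product has at most one factor for each digit $j$. If it has none, then $s'_j=b_j=s_j$. If it has one, then $a=s_j$ and $\{s_j',b_j\}=\{s_j,s_j+1\}$. Thus $s'_j,b_j\in\{s_j,s_j+1\}$ for all $j$. If $j\geq2$ and $s'_j\neq s_j$, then $v_{j,s_j}$ divides $\nu'$, so $\gamma(s_j)=b_{j-1}$.
\end{proof}

\subsection{Almost feasible functionals}

Let $H=2\cdot420\cdot49$, and let $\Omega$ be the set of integer solutions of \eqref{eq:counter} with all coordinates in $[-H,H]$. Let $L_0$ denote the average over $\Omega$. We shall perturb $L_0$ in degree $2r$ only. The next lemma shows that $L_0$ controls all the relevant coefficients except those of state monomials.

\begin{lem}\label{lem:detect}
Let $\nu$ be a monomial with $\pi(\nu)=y_s^2$, where $s$ is not terminal. Let $\mu$ be a divisor of $\nu$ of degree $d\leq r$ such that $\pi(\mu)$ is not a state monomial. If $\deg p\leq d$ and $p$ vanishes on $\Omega$, then the coefficient of $\pi(\mu)$ in $\pi(p)$ is zero.
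\end{lem}

\begin{proof}
Call a monomial \emph{reduced} if no product $y_{j,a+1}v_{j,a}$ divides it. Replacing such a product by $g_{j,a}y_{j,a}$ removes a $v$-factor and preserves the multidegree, the image under $\pi$, and the values on $\Omega$. We may therefore assume that $\mu$ and the monomials of $p$ are reduced, changing $\nu$ along with $\mu$. Let $\alpha\leq(2,\dots,2)$ be the multidegree of $\mu$, and let $p_\alpha$ be the part of $p$ of that multidegree.

The map $\pi$ is injective on reduced monomials of multidegree $\alpha$. To see this, take two with the same image and cancel their common factors, leaving $\mu_1,\mu_2$. If no $v$-variable remains, then $\mu_1=\mu_2$. Otherwise let $j$ be the largest digit of a remaining $v$-variable, say one in $\mu_1$. At most two variables $v_{j,\cdot}$ divide $\mu_1$, so for some $a$ the variable $v_{j,a}$ divides $\mu_1$ and $v_{j,a+1}$ does not. The exponent of $y_{j,a+1}$ is then negative in $\pi(\mu_1)$ and nonnegative in $\pi(\mu_2)$, a contradiction. It thus suffices to show that $\mu$ has coefficient zero in $p_\alpha$.

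Let $A$ be the smallest set of $y$-variables that contains those dividing $\mu$ and is closed under the rule
\[
g_{i,a}\in A\ \text{ and }\ y_{i,a}\in A\quad\Longrightarrow\quad y_{i,a+1}\in A.
\]
Since $\mu$ has degree at most $r$ and is not a state monomial, $A$ contains no variable of some digit $j$. We claim that, for each $i\geq j$, the positions of digit $i$ in $A$ lie in $\{s_i,\dots,s_i+3\}$. If this holds for $i-1$, then $A$ contains at most one of $y_{i-1,0}$ and $y_{i-1,k}$, because $k\geq4$. At digit $i$ the rule then applies to only one parity of $a$, so it advances each position at most once. Lemma~\ref{lem:fiber}(a) gives the claim for $i$. As $s$ is not terminal, we conclude that $y_{r,0}\notin A$.

We obtain a family of solutions of \eqref{eq:counter} as follows. The variables in $A$, and the $v_{i,a}$ with $y_{i,a+1}\notin A$, are free nonzero parameters. The other $y$-variables are zero, and the other $v$-variables are $v_{i,a}=g_{i,a}y_{i,a}/y_{i,a+1}$. On this family, each monomial becomes zero or a Laurent monomial in the parameters with the same image under $\pi$. The surviving monomials of multidegree $\alpha$ that are reduced therefore remain distinct. Their exponents lie in $[-2,4]$, since $\alpha\leq(2,\dots,2)$.

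The monomial $\mu$ survives. Indeed, suppose that $v_{i,a}$ divides $\mu$ and $y_{i,a+1}\in A$. Since $\mu$ is reduced, $y_{i,a+1}$ entered $A$ by the rule, so $g_{i,a},y_{i,a}\in A$.

Choose all parameters in $\{1,\dots,7\}$, and let $z$ be the resulting solution multiplied by $420$. Multiplying the coordinates of color $i$ by $t_i\in\{0,1,2\}$ gives a point of $\Omega$. Thus $\sum_\beta p_\beta(z)t^\beta=0$ for $t\in\{0,1,2\}^r$. Since $|\beta|\leq d=|\alpha|$, the mixed finite difference of order $\alpha$ at $t=0$ gives $p_\alpha(z)=0$. A Laurent polynomial with exponents in $[-2,4]$ that vanishes whenever all variables lie in $\{1,\dots,7\}$ is zero. Hence $\mu$ has coefficient zero.
\end{proof}

For $0<\varepsilon<1$, set $\eta=\varepsilon^{2^D}$. Put $\rho_s=\varepsilon^{2^{h(s)}}$ if $h(s)<D$, and $\rho_s=0$ otherwise. Since $h(s')\leq h(s)+1$ along an arc,
\begin{equation}\label{eq:rho}
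\rho_s^2\leq\rho_{s'}+\eta\qquad\text{whenever }s\to s'.
\end{equation}
Define
\[
\delta_\varepsilon(f):=\sum_s\rho_s\cdot\bigl(\text{coefficient of }y_s^2\text{ in }\pi(f)\bigr).
\]
This functional vanishes on every monomial whose multidegree is not $(2,\dots,2)$. It annihilates the binomials in \eqref{eq:counter}. By Lemma~\ref{lem:fiber}(a), it also annihilates $y_{r,0}^2$, because $\rho_s=0$ at terminal states.

\begin{lem}\label{lem:dominate}
If $\deg p\leq r$, then $\delta_\varepsilon(p^2)\geq-C\eta\|p\|^2-CL_0(p^2)$. If $w$ is a fixed polynomial of degree $2i\geq2$ and $\deg p\leq r-i$, then $|\delta_\varepsilon(wp^2)|\leq CL_0(p^2)$, with $C$ depending also on $w$.
\end{lem}

\begin{proof}
In the first case put $w=1$ and $i=0$. Let $c_\omega$ be the coefficient of $\omega$ in $\pi(p)$, and let $\Lambda=L_0(p^2)^{1/2}$. Then $\delta_\varepsilon(wp^2)$ is a linear combination, with bounded coefficients, of products $c_{\pi(\mu)}c_{\pi(\mu')}$. Here $\mu,\mu'$ have degree $r-i$, and $\mu\mu'$ divides a monomial $\nu$ with $\pi(\nu)=y_s^2$ and $s$ not terminal. Unless $\pi(\mu)$ is a state monomial, Lemma~\ref{lem:detect} shows that the linear functional $c_{\pi(\mu)}$ vanishes on the kernel of the seminorm $\Lambda$, so $|c_{\pi(\mu)}|\leq C\Lambda$. State monomials have degree $r$, and the second assertion follows.

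For the first, write $c_s=c_{y_s}$. The equality $y_{s'}y_{s''}=y_s^2$ forces $s'=s''=s$. Together with Lemma~\ref{lem:fiber}(b), this gives
\[
\delta_\varepsilon(p^2)\geq\sum_s\rho_sc_s^2-C\Lambda\sum_{s\to s'}\rho_s|c_{s'}|-C\Lambda^2.
\]
By \eqref{eq:rho} and the arithmetic--geometric mean inequality, the middle term is at most $\sum_{s'}(\rho_{s'}+\eta)c_{s'}^2+C\Lambda^2$ in absolute value.
\end{proof}

\subsection{From real variables to signs}

Let $K=2H+2$. Replace each variable $z$ of \eqref{eq:counter} by $\frac12\sum_{i=1}^K\sigma_{z,i}$, using a new block of variables with values $\pm1$. Note that the block size does not depend on $r$. The old variables now range over the grid $\Gamma=\{-K/2,\dots,K/2\}^{4kr}$.

For a polynomial $f$ in the signs, let $\bar f$ be its average over the sign vectors that give a prescribed point of $\Gamma$. In $0$--$1$ coordinates, a product of $j$ distinct variables of one block has average $(K/2+z)_j/(K)_j$. We thus regard $\bar f$ as a polynomial in the old variables. Averaging raises neither the total degree nor the degree in any block. For a constant $\theta>0$, put
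\[
L_\varepsilon(f):=(L_0+\theta\delta_\varepsilon)(\bar f).
\]

After multiplication by four, each equation of \eqref{eq:counter} has the form
\begin{equation}\label{eq:signs}
\sum_{e=1}^{2c}\alpha_e\beta_e=0,\qquad 2c\in\{K^2,2K^2\},
\end{equation}
where $\alpha_e$ is a sign variable, $\beta_e$ is a sign variable or its negative, and $\beta_e\neq-\alpha_e$. Put $\tau_e=(\alpha_e+\beta_e)/2$ and $\tau'_e=(\alpha_e-\beta_e)/2$. Both $\tau_e\tau'_e$ and $\tau_e^2+\tau_e'^2-1$ are linear combinations of polynomials $\sigma^2-1$, and $\alpha_e\beta_e=\tau_e^2-\tau_e'^2$. On sign vectors, \eqref{eq:signs} therefore says that $\tau^2:=(\tau_e^2)_e$ lies in the slice
\[
\Sigma:=\Bigl\{X\in\{0,1\}^{2c}\Bigm|\sum_eX_e=c\Bigr\}.
\]

\begin{lem}\label{lem:signs}
For a sufficiently small $\theta>0$, independent of $\varepsilon$, the following hold.
\begin{enumerate}
\item[(a)] The functionals $L_\varepsilon$ are uniformly bounded, $L_\varepsilon(1)=1$, and $L_\varepsilon(y_{s^0}^2)=\theta\varepsilon$.
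\item[(b)] $L_\varepsilon$ annihilates every $\sigma^2-1$ and every polynomial in \eqref{eq:counter}.
\item[(c)] $L_\varepsilon(p^2)\geq-C\eta\|p\|^2$ for $\deg p\leq r$.
\item[(d)] For each equation \eqref{eq:signs}, $L_\varepsilon(F(\tau^2)f)=0$ whenever $F$ vanishes on $\Sigma$ and $2\deg F+\deg f\leq2r$.
\end{enumerate}
\end{lem}

\begin{proof}
By division, a polynomial of degree at most $2r$ that vanishes on $\Gamma$ is a sum of multiples, each of degree at most $2r$, of the polynomials $\prod_{|i|\leq K/2}(z-i)$. Each of its monomials of degree $2r$ is thus divisible by some $z^{K+1}$, so both $L_0$ and $\delta_\varepsilon$ vanish on it. We may therefore compute with identities that hold on $\Gamma$. This gives (b), and also (a), since $L_0(y_{s^0}^2)=0$ by Lemma~\ref{lem:counter}.

For (c), apply Lemma~\ref{lem:blocks} to each block in turn. On $\Gamma$, it expresses $\overline{p^2}$ as a finite sum of terms $wP^2$, where $P$ depends linearly on $p$ and
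\[
w=\prod_z(K/2+z)_{j_z}(K/2-z)_{j_z},\qquad\deg P\leq r-\sum_zj_z.
\]
If some $j_z\geq2$, then every monomial of degree $2r$ in $wP^2$ is divisible by $z^4$. In that case $\delta_\varepsilon(wP^2)=0$, while $L_0(wP^2)\geq0$. Otherwise $w\geq1$ on $\Omega$, so $L_0(wP^2)\geq L_0(P^2)$. For small $\theta$, Lemma~\ref{lem:dominate} then bounds the value of the term below by $-C\eta\|P\|^2$. Summing gives (c).

For (d), suppose first that $\deg F\geq5$. The contribution of $L_0$ is zero, because it averages over solutions. The forms $\tau_e$ involve at most four blocks, so each monomial of degree $2r$ in $F(\tau^2)f$ has degree at least three in some block. Its average contains no monomial of multidegree $(2,\dots,2)$, and the contribution of $\delta_\varepsilon$ is zero too.

Now let $d=\deg F\leq4$. Modulo the polynomials $X_e^2-X_e$,
\[
X_R\Bigl(\sum_eX_e-c\Bigr)\equiv\sum_{e\notin R}X_{R\cup\{e\}}-(c-|R|)X_R.
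\]
Subtracting multiples of degree at most $d$ of $X_e^2-X_e$ and $\sum_eX_e-c$, we can thus reduce $F$ to a combination of squarefree monomials of degree exactly $d$. This combination vanishes on $\Sigma$. It is therefore zero, because the inclusion matrix of the $d$-subsets against the $c$-subsets of a $2c$-set has rank $\binom{2c}{d}$ for $d\leq c$ \cite{gottlieb}. Finally,
\begin{align*}
\tau_e^4-\tau_e^2&=\tau_e^2(\tau_e^2+\tau_e'^2-1)-(\tau_e\tau_e')^2,\\
2\Bigl(\sum_e\tau_e^2-c\Bigr)&=\sum_e\alpha_e\beta_e+\sum_e(\tau_e^2+\tau_e'^2-1),
\end{align*}
so (d) follows from (b).
\end{proof}

\subsection{A construction with linear equations}

For a tuple $u=(u_1,\dots,u_l)$, let $\mathcal C(u)$ consist of the polynomials $u_iu_j$ $(i<j)$ and $\sum_iu_i^2-1$. Their common zeros are the signed unit vectors. For each equation \eqref{eq:signs}, introduce real variables $t_{ei}$, $e\in[2c]$, $i\in[c]$, and the polynomials
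\begin{equation}\label{eq:cross}
\mathcal C(\tau'_e,t_{e1},\dots,t_{ec})\quad(e\in[2c]),\qquad
\mathcal C(t_{1i},\dots,t_{2c,i})\quad(i\in[c]).
\end{equation}
Given the signs, these vanish exactly when $(t_{ei})$ is a signed perfect matching between the rows with $\tau_e^2=1$ and the $c$ columns. Subtracting the column sums of squares from the row sums shows that their span contains $\sum_e\tau_e'^2-c$. Hence
\begin{equation}\label{eq:span}
\sum_e\alpha_e\beta_e\ \text{ lies in the span of \eqref{eq:cross} and the polynomials }\sigma^2-1.
\end{equation}

\begin{lem}\label{lem:extend}
The functionals $L_\varepsilon$ extend to the polynomials of degree at most $2r$ in the signs and all the variables $t_{ei}$, so that they retain properties (a)--(d) and annihilate all the polynomials \eqref{eq:cross}.
\end{lem}

\begin{proof}
We treat one equation at a time. Let $X_e$ be formal variables, counted with degree two. Define a map $\E$, linear over the polynomials in $X$ and the earlier variables, as follows. A monomial in the new $t_{ei}$ is sent to $X_R/(c)_{|R|}$ if its exponents are even and its variables lie in distinct rows and distinct columns; here $R$ is the set of those rows. Every other monomial is sent to zero. This map does not raise degrees. For $X\in\Sigma$, it is the average over the signed matchings between the support of $X$ and the columns.

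Define the extension by $f\mapsto L_\varepsilon\bigl((\E f)|_{X=\tau^2}\bigr)$. Linearity over the earlier variables preserves (a), (b), (d), and the annihilation of earlier polynomials. Moreover, (d) has the following consequence. If a polynomial of degree at most $2r$ in $X$ and the earlier variables vanishes whenever $X\in\Sigma$, then $L_\varepsilon$ vanishes on it after the substitution $X=\tau^2$. To see this, expand it in monomials of the earlier variables.

Applying this observation to $\E(qf)$, we find that the extension annihilates each $q$ among
\[
t_{ei}t_{ej}\ (i\neq j),\qquad t_{ei}t_{e'i}\ (e\neq e'),\qquad\sum_et_{ei}^2-1,\qquad\sum_it_{ei}^2-X_e,
\]
with $X_e$ read as $\tau_e^2$. It also annihilates $\tau_e^2+\tau_e'^2-1$ and $\tau_e\tau'_e$, by (b). Since $\E(t_{ei}f)$ is always divisible by $X_e$, it annihilates $\tau_e't_{ei}$. This covers \eqref{eq:cross}.

Finally, Lemma~\ref{lem:matchings} and the same observation express the value at $p^2$ as a finite sum of terms $L_\varepsilon\bigl((\tau_RP|_{X=\tau^2})^2\bigr)$. Each polynomial being squared has degree at most $r$ and depends linearly on $p$. Hence (c) is preserved.
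\end{proof}

It remains to express \eqref{eq:cross} by linear equations in signs. For each tuple in \eqref{eq:cross}, of length $l$ say, introduce new signs $\sigma_I$. Here $I$ ranges over the subsets of $[l]$ of size at most two and the initial segments of $[l]$. Impose
\begin{equation}\label{eq:linear}
\sigma_I+\sigma_\emptyset=\sigma_{I\setminus\{\max I\}}+\sigma_{\{\max I\}}\quad(|I|\geq2),\qquad\sigma_\emptyset+\sigma_{[l]}=0.
\end{equation}
The real solutions are freely parametrized by $u_i=(\sigma_\emptyset-\sigma_{\{i\}})/2$, through $\sigma_I=\sum_{i\notin I}u_i-\sum_{i\in I}u_i$. Under this parametrization,
\begin{equation}\label{eq:samespan}
\spn\{\sigma_I^2-1\}=\spn\mathcal C(u).
\end{equation}
One inclusion follows by expanding the squares. For the other, use
$8u_iu_j=\sigma_\emptyset^2-\sigma_{\{i\}}^2-\sigma_{\{j\}}^2+\sigma_{\{i,j\}}^2$ and then expand $\sigma_\emptyset^2-1$.

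Next, equate the two parameters that represent $t_{ei}$, one in row $e$ and one in column $i$. Also equate the first parameter of row $e$ with $\tau'_e$. Together with \eqref{eq:linear}, this gives a homogeneous linear system $\mathcal H_{k,r}$ in sign variables only. Its real solution space is freely parametrized by the original signs and the $t_{ei}$. After scaling, each equation has two or four terms, with coefficients $\pm1$. The substitution $\sigma=2x-1$ turns it into a system $Ax=b$ with the same coefficients.

Since $K$ is an absolute constant, $\mathcal H_{k,r}$ has at most $C_0kr$ variables and equations, for an absolute constant $C_0$. It has a binary solution: choose every block with sum zero, and then choose a signed matching for each equation.

\begin{thm}\label{thm:lasserre}
There is an absolute constant $c_0>0$ such that, for all $2\leq r\leq n$,
\[
\Bigl(\frac{c_0n}{r}\Bigr)^r\leq\max_{A,b}\ \sd(\mathcal S_r)\leq\Bigl(\frac{en}{r}\Bigr)^r.
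\]
The maximum is over the systems $Ax=b$ that have a solution in $\{0,1\}^n$. The lower bound holds for a system of $O(n)$ equations, each with at most four nonzero coefficients, all equal to $\pm1$.
\end{thm}

\begin{proof}
The upper bound follows from \eqref{eq:trivial} and $N\leq(en/r)^r$. Put $c_0=1/(4C_0)$. If $c_0n/r<1$, the equation $x_1=0$ suffices. Otherwise $k=\lfloor n/(C_0r)\rfloor$ satisfies $k\geq4$ and $k-2\geq c_0n/r$. Take $\mathcal H_{k,r}$, and add variables equated to an existing one until there are exactly $n$. We work in sign coordinates.

Let $L$ be feasible at level $r$, and let $\ell=0$ be one of the linear equations. Since $r\geq2$, we have $L(\ell^2)=0$. For a monomial $\mu$ of degree at most $r-1$, the relations $\sigma^2=1$ give $L((\ell\mu)^2)=L(\ell^2)=0$. By \eqref{eq:cs}, $L(\ell f)=0$ for all $f$ of degree at most $2r-1$. Thus $L$ factors through restriction to the real solution space. By \eqref{eq:samespan} and \eqref{eq:span}, it annihilates the polynomials in \eqref{eq:counter}. Lemma~\ref{lem:counter} gives $L(y_{s^0}^2)=0$. Hence the coefficient vector $u$ of the multilinear form of $y_{s^0}$ lies in the kernel of every feasible matrix.

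On the other hand, compose the functional of Lemma~\ref{lem:extend} with restriction to the solution space, and let $Y_\varepsilon$ be its moment matrix. By \eqref{eq:samespan} and properties (a)--(c), these matrices are bounded and satisfy
\begin{equation}\label{eq:curve}
Y_\varepsilon\in\mathcal L_r,\qquad Y_\varepsilon\succeq-C\varepsilon^{2^D}I,\qquad u^TY_\varepsilon u=\theta\varepsilon.
\end{equation}
With $d=\sd(\mathcal S_r)$, Lemma~\ref{lem:sturm} yields $\varepsilon=O(\varepsilon^{2^{D+1-d}})$ as $\varepsilon\to0$. Therefore
\[
d\geq D+1>(k-2)^r\geq(c_0n/r)^r.\qedhere
\]
\end{proof}

Taking $r=\lfloor c_0n/2\rfloor$ gives singularity degree $2^{\Omega(n)}$, while \eqref{eq:trivial} bounds it by $2^n$ at every level. The theorem also holds under the convention that multiplies linear equations by all polynomials of degree at most $2r-1$. Indeed, the proof shows that both the feasible matrices and the $Y_\varepsilon$ satisfy those additional equations.

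The construction also limits error bounds directly. By \eqref{eq:curve}, $Y_\varepsilon$ has distance $\Omega(\varepsilon)$ from $\mathcal S_r$ and violates the constraints by $O(\varepsilon^{2^D})$. No H\"older error bound on bounded sets can therefore have exponent above $2^{-D}$. Together with Sturm's bound, this shows that the worst-case exponent is $2^{-\Theta(n^r)}$ for each fixed $r\geq2$.

\section{Conclusion}

The one-step bound for linearly constrained Shor relaxations is lost under either of two small changes. Adding one quadratic equation raises the worst case to $\lfloor(2n+5)/3\rfloor$ for $n\geq3$, and each further equation adds $4/3$ on average until the value $n$ is reached. Keeping the equations linear and moving to a fixed level $r\geq2$ raises it to a constant fraction of the matrix order.

The first result is exact. The second determines the growth up to a factor exponential in $r$, and our constant $c_0$ is very small. Both upper bounds concern equations. We have not determined the worst case when inequalities contribute further cone blocks.

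\appendix

\section{Details of the averaging calculations}

In both lemmas, $p$ may contain further variables, which are held fixed and have degree one. The sums are finite, and their weights do not depend on $p$. The first lemma is a version of Blekherman's decomposition \cite{lpwy} that allows such variables. It is stated in $0$--$1$ coordinates, in which $a=K/2+z$.

\begin{lem}\label{lem:blocks}
Let $\deg p\leq r$. For $a\in\{0,\dots,K\}$, the average of $p^2$ over the $x\in\{0,1\}^K$ with $\sum_ix_i=a$ is a sum of terms $(a)_j(K-a)_jP^2$. Each $P$ is a polynomial in $a$ and the further variables, depends linearly on $p$, and has degree at most $r-j$.
\end{lem}

\begin{proof}
Put $a_l=x_1+\dots+x_l$ and $w_{l,j}=(a_l)_j(l-a_l)_j$. We prove the statement for the first $l$ coordinates by induction on $l$, the case $l=0$ being trivial. Consider a term $w_{l-1,j}P^2$. It vanishes on the cube unless $2j\leq l-1$, which we assume. Substituting $a_{l-1}=a_l-x_l$ and $x_l^2=x_l$, write $P=P_0+x_lP_1$. Here $P_0,P_1$ are polynomials in $a_l$ and the remaining variables, of degrees at most $r-j$ and $r-j-1$.

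Given $a_l$, we have $x_l=1$ with probability $a_l/l$. The average of the term is therefore
\begin{multline*}
\frac{w_{l,j}}{l}\Bigl[(a_l-j)(P_0+P_1)^2+(l-a_l-j)P_0^2\Bigr]\\
=\frac{w_{l,j}\bigl((l-2j)P_0+(a_l-j)P_1\bigr)^2+w_{l,j+1}P_1^2}{l(l-2j)}.
\end{multline*}
Both terms have the required form once the positive constant is absorbed into the squares.
\end{proof}

\begin{lem}\label{lem:matchings}
Let $E$ be a finite set, and let $p$ be a polynomial of degree at most $r$ in $(t_{ei})_{e\in E,\,i\in[c]}$ and further variables. For $X\in\{0,1\}^E$ with $\sum_eX_e=c$, the average of $p^2$ over the signed matchings between the support of $X$ and $[c]$ is a sum of terms $X_RP^2$. Each $P$ is a polynomial in $X$ and the further variables, depends linearly on $p$, and satisfies $|R|+\deg P\leq r$, where every $X_e$ has degree two.
\end{lem}

\begin{proof}
We use induction on $c$, the case $c=0$ being trivial. Condition on the first column $u$, and put $X'=X-u\circ u$. The other columns form a uniform signed matching on the support of $X'$. By induction, with $u$ among the further variables, we obtain terms $X'_RP^2$. Those with $|R|\geq c$ vanish, so assume $b:=c-|R|\geq1$.

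Substitute $X'=X-u\circ u$ in $P$, which does not raise its degree. Using $u_eu_f=0$ for $e\neq f$ and $u_e^3=u_e$, write
\[
P=P_0+\sum_e(u_eQ_e+u_e^2P_e).
\]
The polynomials $P_0,Q_e,P_e$ do not involve $u$, and their degrees are at most $r-|R|$, $r-|R|-1$ and $r-|R|-2$, respectively.

The column $u$ equals each of the two signed unit vectors at $e$ with probability $X_e/(2c)$. In that event $X'_R=X_R$ if $e\notin R$, and $X'_R=0$ otherwise. The average of the term is thus
\[
\frac{X_R}{c}\sum_{e\notin R}X_e\bigl[Q_e^2+(P_0+P_e)^2\bigr].
\]
When $X_R=1$ we have $\sum_{e\notin R}X_e=b$, and Lagrange's identity gives
\[
b\sum_{e\notin R}X_e(P_0+P_e)^2
=\Bigl(bP_0+\sum_{e\notin R}X_eP_e\Bigr)^2
+\sum_{\{e,f\}\subseteq E\setminus R}X_eX_f(P_e-P_f)^2.
\]
The resulting terms have weights $X_R$, $X_{R\cup\{e\}}$ and $X_{R\cup\{e,f\}}$, and each satisfies the degree bound.
\end{proof}

\end{document}
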